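# Certifiability of Causal Effects in Time Series using Summary Causal Graphs without Assuming Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph (SCG) records which time series influence which others, but not at which lags. Recent work reads from the SCG which instantaneous edges causal discovery will orient, assuming that the distribution is faithful and that every posited edge exists. We show that this guarantee does not always support valid inference, and we determine exactly when the SCG gives a stronger one. Call an effect *certifiable* if every faithful model with the given SCG determines its value among all models that the SCG allows, including unfaithful models and models in which posited edges are absent. We prove that the only obstruction is a directed cycle that passes through a self-looped series and whose edges $a\to b$ all satisfy $Pa(b)\subseteq Pa(a)\cup\{a\}$. The criterion is nonparametric, sound, complete and decidable in polynomial time. For linear Gaussian models it yields a dichotomy. A certifiable effect has confidence intervals that are valid at every sample size without faithfulness and shrink at the parametric rate at faithful models with that SCG. When the criterion fails, there is such a model at which no valid interval shrinks. We also bound the conditioning of the problem under random lagged coefficients, with a bound that is free of the dimension for almost all SCGs.

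## 1 Introduction

In patient monitoring, epidemiology and economics, measurements are often slower than the processes being measured. Causal relations then appear within a single time step. An analyst who wants the effect of a treatment must decide whether a covariate recorded at the same time is a confounder or a mediator, and must report an uncertainty that accounts for this decision.

Experts can rarely supply the full-time directed acyclic graph (FT-DAG), but they can often supply a summary causal graph (SCG), which has one vertex per series. Some effects are identified by the SCG alone (Assaad et al., 2024; Ferreira and Assaad, 2024). For the others, one turns to causal discovery. Loranchet and Assaad (2025) asked whether its success can be predicted from the SCG. They proved that an instantaneous edge is guaranteed to be oriented unless its two series cause each other, both have self-loops and have the same parents. They also pointed out that the guarantee relies on faithfulness, and that one spurious SCG edge can reverse a conclusion.

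These assumptions matter in finite samples. Faithfulness alone does not give uniformly valid inference after discovery (Robins et al., 2003). Strong faithfulness does (Zhang and Spirtes, 2003), but it excludes much of the parameter space (Uhler et al., 2013). Other approaches assume $k$-triangle faithfulness (Spirtes and Zhang, 2014) or an identifiable noise model (Strieder and Drton, 2023; Wang et al., 2023). Closest to our statistical question, Zhao (2026) characterizes when one weak edge of a given DAG forces long intervals under $k$-triangle faithfulness. In time series, Reale et al. (2026) show that orientations based on learned lag exclusions are fragile. This leaves a basic question: *can we tell from the SCG, before seeing data, that an effect will admit a short confidence interval whose validity depends neither on faithfulness nor on the presence of the posited edges?*

This paper gives a complete answer for arbitrary SCGs. When our criterion holds, faithfulness and the presence of the edges are needed only to make the interval short. If they fail, the interval may be long, but it keeps its coverage. The criterion differs from the orientability criterion, and its obstructions can be cycles of any length. We also settle the completeness question that Loranchet and Assaad left open, for total effects and for lagged direct effects.

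Section 2 fixes the setting. Section 3 proves the graphical characterization. Section 4 derives its consequences for individual effects, confidence intervals, computation and conditioning. Section 5 discusses limitations.

## 2 Background

Let $V$ be a set of $n$ time series, and let $\gamma_{\max}\ge1$ bound the lags. We use the same letter for a series and for its *current* variable, at time $t$. The set of *lagged* variables, at times $t-1,\dots,t-\gamma_{\max}$, is $V^-$. A *window graph* $\mathcal G$ is a DAG on $V\cup V^-$ whose edges all point into $V$. Its edges are current or lagged according to their tails. Repeating it at every time gives the FT-DAG. Every vertex counts as its own ancestor and descendant.

**Assumption 1 (Causal sufficiency, stationarity and positivity).** A model $M$ consists of a window graph and, for each $w\in V$, a positive conditional density $p_w$ of $w$ given its parents, called the *mechanism* of $w$. Mechanisms do not depend on $t$. The transition kernel is $p=\prod_w p_w$, and interventions act by truncating this product.

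Equalities between densities are understood almost everywhere.

**Definition 1 (SCG).** An SCG $\mathcal G^s$ is a directed graph on $V$, possibly with cycles and self-loops. An edge $z_{t-\ell}\to w_t$ is a *copy* of $z\to w$. A model *respects* $\mathcal G^s$ if each of its edges is a copy of an edge of $\mathcal G^s$. It *realizes* $\mathcal G^s$ if, in addition, each edge of $\mathcal G^s$ has a copy.

The symbols $Pa$ and $An$ always denote parents and ancestors in $\mathcal G^s$. A series $w$ is *looped* if $w\in Pa(w)$. Two looped series with equal parent sets are *twins*. In these terms, Theorem 1 of Loranchet and Assaad says that a pair is $s$-orientable exactly when it is not a pair of twins.

**Definition 2 (Regular model).** A model is *faithful* if the following holds for all $w\in V$, $U\subseteq V\setminus\{w\}$ and $u\in U\cup V^-$. Whenever $u$ and $w$ are d-connected given $(U\cup V^-)\setminus\{u\}$, the density $p(w\mid U,V^-)$ depends on $u$. A model is *regular* if it is faithful and realizes $\mathcal G^s$.

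This is faithfulness given the past, as in Reale et al. (2026). It is weaker than faithfulness for all conditioning sets of the FT-DAG.

**Definition 3 ($s$-certifiability).** A causal quantity $\tau$ is *$s$-certifiable* from $\mathcal G^s$ if $\tau(M')=\tau(M)$ whenever $M$ is regular, $M'$ respects $\mathcal G^s$, and the two models have the same transition kernel.

Identifiability after causal discovery compares $M$ only with other regular models. Here the competitor $M'$ may be unfaithful and may omit edges, so the data themselves must rule it out.

The *total effect* of $X_t$ on $Y_{t+\gamma}$ is the law of $Y_{t+\gamma}$ under $do(X_t=x)$, given $V^-$. We take $Y\ne X$ when $\gamma=0$. The *controlled direct effects* on $Y_t$ are contrasts of $p_Y$. In linear models, each of these effects is summarized by a coefficient.

We use three standard facts.

- **Walks.** A walk is *open* given $Z$ if all its colliders are in $Z$ and none of its other interior vertices is. Two vertices outside $Z$ are d-connected given $Z$ exactly when an open walk joins them.
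- **Genericity.** Almost all linear Gaussian models on a finite DAG are faithful (Spirtes et al., 2000).
- **Adjustment.** A set $Z$ is a valid adjustment set for the effect of $X$ on $Y$ if two conditions hold. It contains no descendant of a vertex other than $X$ on a directed path from $X$ to $Y$, and it blocks every path between $X$ and $Y$ that is not directed from $X$ to $Y$ (Shpitser et al., 2010).

## 3 Main results

The following definition is a one-sided version, for SCGs, of the covered edges of Chickering (1995).

**Definition 4 (Critical cycle).** An edge $a\to b$ of $\mathcal G^s$, with $a\ne b$, is *covered* if $Pa(b)\subseteq Pa(a)\cup\{a\}$. A directed walk is covered if all its edges are. A *critical cycle* is a covered cycle, without repeated vertices, that contains a looped series.

Along a covered path $w_i\to\dots\to w_j$ we have

$$Pa(w_j)\subseteq Pa(w_i)\cup\{w_i,\dots,w_{j-1}\}.\tag{1}$$

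Hence the vertices of a closed covered walk have the same parents outside the walk. Also, a looped vertex of a covered cycle is a parent of every vertex of that cycle.

Twins form a critical cycle, but there are others. Consider $v\rightleftarrows w$ with a self-loop on $v$ only. With independent standard normal noises, the two models

$$
\begin{aligned}
w_t&=a\,v_{t-1}+\varepsilon_t, & v_t&=b\,v_{t-1}+w_t+\varepsilon'_t,\\
v_t&=(a+b)\,v_{t-1}+\sqrt2\,\xi_t, & w_t&=\tfrac12v_t+\tfrac{a-b}2\,v_{t-1}+\xi'_t/\sqrt2
\end{aligned}
$$

have the same kernel. The effect of $w_t$ on $v_t$ is $1$ in the first and $0$ in the second. The pair is $s$-orientable only because the second model has no copy of $w\to v$, and an arbitrarily weak lagged edge supplies one. A longer critical cycle is $v\to z\to w\to v$ in the SCG that also has the edges $v\to w$ and $v\to v$.

To show that critical cycles are the only obstruction, fix a regular model $M$ with window graph $\mathcal G$. Fix also a competitor $M'$ that respects $\mathcal G^s$ and has the same kernel. Let $<$ be a topological order of the current variables in $M'$, and put

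$$pre(w)=V^-\cup\{a\in V:a<w\}.$$

Current edges, descendants and open walks will refer to $\mathcal G$. The mechanism of $w$ in $M'$ is $p(w\mid pre(w))$, and it involves only series in $Pa(w)$. Faithfulness of $M$ therefore gives:

> **(F)** If a walk that is open given $pre(w)$ joins $u\in pre(w)$ to $w$, then the series of $u$ is in $Pa(w)$.

Indeed, the walk can be shortened so that $u$ and $w$ occur only at its ends.

Attach a new parent $\varepsilon_k$ to $k\in V$. Write $k\rightsquigarrow w$ if some walk from $\varepsilon_k$ to $w$ is open given $pre(w)$. Informally, the true noise of $k$ enters the competitor's equation for $w$. The first lemma collects the local properties of this relation.

**Lemma 1.**

1. If $k\rightsquigarrow w$ and $z\in Pa(k)\setminus Pa(w)$, then $z$ is unlooped, $z\ge w$ and $z\rightsquigarrow w$. Moreover, the only copy of $z\to k$ in $\mathcal G$ is the current one.
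2. If $a\to b$ is current and $b$ has a descendant that precedes $a$, then $b\rightsquigarrow a$.
3. If $a\to b$ is current and $b<a$, then $b$ is looped.
4. In the situation of item 2, suppose that $a$ is unlooped and that $z>a$ is a current parent of $b$. Then $a\to z$ is a current edge.

*Proof.* (1) Since $M$ realizes $\mathcal G^s$, the edge $z\to k$ has a copy. Let $z'\to k$ be any copy, and replace $\varepsilon_k$ by $z'$ in the open walk. By (F), $z'\notin pre(w)$. Thus $z'$ is current and $z\ge w$. Prefixing $\varepsilon_z\to z$ shows that $z\rightsquigarrow w$. If $z$ were looped, we could replace $\varepsilon_z$ by a lagged variable of $z$, and (F) would give $z\in Pa(w)$.

(2) Follow a directed path from $b$ to its first vertex $c$ in $pre(a)$. The walk $\varepsilon_b\to b\to\dots\to c\leftarrow\dots\leftarrow b\leftarrow a$ is open.

(3) By (F), $b\in Pa(a)$. The walk $\varepsilon_a\to a\to b$ gives $a\rightsquigarrow b$. If $b$ were unlooped, item 1 would make $b\to a$ current, creating a cycle in $\mathcal G$.

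(4) The collider in $a\to b\leftarrow z$ has a descendant in $pre(a)\subseteq pre(z)$. Detours as in item 2 give $a\in Pa(z)$, by (F), and $z\rightsquigarrow a$. Since $a\notin Pa(a)$, item 1 applies. ∎

The next lemma shows that noise can only be exchanged within groups of series.

**Lemma 2.** The transitive closure of $\rightsquigarrow$ is an equivalence relation, whose classes we call *blocks*. A looped member of a block is a parent, in $\mathcal G^s$, of every member of that block.

*Proof.* The relation is reflexive and depends only on $\mathcal G$ and $<$. We may therefore study it in an auxiliary faithful linear Gaussian model on $\mathcal G$ with all the vertices $\varepsilon_k$ attached:

$$Ay=\Gamma x+\Lambda\varepsilon+\xi .$$

Here $y$ is current, $x$ is lagged, $\Lambda$ is diagonal and $\xi$ is standard normal. Choose an orthogonal $Q$ such that $QA$ is lower triangular for $<$. After multiplication by $Q$, row $w$ is the regression of $w$ on $pre(w)$ and $\varepsilon$. Hence $Q_{wk}\ne0$ exactly when $k\rightsquigarrow w$.

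Let $D$ be the set of vertices with a $\rightsquigarrow$-chain to $w$. The rows of $Q$ indexed by $D$ are supported on the columns indexed by $D$. Their total squared norm is $|D|$, so these columns vanish in every other row. Thus $w\rightsquigarrow w'$ implies $w'\in D$, which proves symmetry.

If $v$ is looped, then $v\in Pa(v)$. By Lemma 1(1), the property $v\in Pa(k)$ propagates along $\rightsquigarrow$. ∎

We now turn a disagreement between the two causal orders into covered paths.

**Lemma 3.** Suppose that a directed path of current edges leads from $a$ to $v\ne a$, and that $v$ precedes all its other vertices. Then $v$ is looped, and $a$ and $v$ are joined in both directions by covered paths inside one block. If $a$ is unlooped, it lies on a critical cycle inside that block, on which every edge leaving an unlooped vertex is a current edge of $\mathcal G$.

*Proof.* Lemma 1(3) shows that $v$ is looped. Let $f(b)$ denote the last unlooped current parent of $b$ in the order $<$, when there is one.

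*Step 1. If $b$ has a descendant preceding $f(b)$, then $f(b)\to b$ is covered.* By Lemma 1(2), $b\rightsquigarrow f(b)$. By Lemma 1(1), any $z\in Pa(b)\setminus Pa(f(b))$ is an unlooped current parent of $b$ with $z\ge f(b)$. Hence $z=f(b)$.

*Step 2. If $w$ is looped, $k\rightsquigarrow w$ and $k\ne w$, then for some $j\ge0$ the path*

$$w\to f^j(k)\to\dots\to f(k)\to k$$

*is covered and lies in the block of $w$.* If $Pa(k)\subseteq Pa(w)$, take $j=0$ and use Lemma 2. Otherwise Lemma 1(1) shows that $f(k)$ exists and $f(k)>w$. Follow the open walk from $\varepsilon_k$ to its first collider, or to its end if it has none. This gives a descendant of $k$ that is at most $w$, so $f(k)\to k$ is covered by Step 1. Replacing $\varepsilon_k$ by $\varepsilon_{f(k)}\to f(k)$ gives $f(k)\rightsquigarrow w$. We repeat with $f(k)$. The process stops because $\mathcal G$ is acyclic.

*Step 3.* Let $I$ be the set of vertices on directed current paths from $a$ to $v$ whose vertices are all at least $v$. Every $k\in I$ satisfies $k\rightsquigarrow v$. Starting from $k_0=a$, choose $k_{i+1}$ among the current children of $k_i$ in $I$, so that no other such child is an ancestor of it. The sequence ends at $v$.

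If $k_i\ne v$ is looped, then $k_{i+1}\rightsquigarrow k_i$ by Lemma 1(2). Step 2 gives a covered path from $k_i$ to $k_{i+1}$.

If $k_i$ is unlooped, then $f(k_{i+1})=k_i$. Otherwise $z=f(k_{i+1})>k_i$, and Lemma 1(4) gives current edges $k_i\to z\to k_{i+1}$. Then $z\in I$, contrary to the choice of $k_{i+1}$. So $k_i\to k_{i+1}$ is covered by Step 1.

We obtain a covered walk from $a$ to $v$. Step 2 gives one from $v$ to $a$.

*Step 4.* Let $a$ be unlooped, and put $F=\{k:f^j(k)=a\text{ for some }j\ge0\}$. Let $u=k_i$ be the last term of the sequence that belongs to $F$. It is looped, since otherwise $k_{i+1}\in F$.

Consider the current path $a\to\dots\to f(u)\to u$, which lies in $F$. By Lemma 1(3), its unlooped vertices are at least $a$. It therefore lies in $I$, and it is covered by Step 1.

Now continue from $u$ along the covered walks of Step 3, first to $v$ and then back to $a$. Each interior vertex of this continuation is either $f^j(k_l)$ with $j\ge0$ and $l>i$, or a proper ancestor of $a$. Neither kind belongs to $F$. Shortening the continuation to a path closes a cycle through $a$ and $u$ without repeated vertices. Every edge of it that leaves an unlooped vertex has the form $f(b)\to b$. ∎

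**Lemma 4.** Let $B$ be a block with at least two members. Then $B$ is strongly connected by covered edges, and each of its members lies on a critical cycle inside $B$. Each unlooped member is the start of a path as in Lemma 3.

*Proof.* Let $k\rightsquigarrow w$ with $k\ne w$. Take an open walk that visits $\varepsilon_k$ and $w$ only at its ends. It contains no lagged variable. Its colliders precede $w$, and its other interior vertices follow $w$.

Delete $\varepsilon_k$ and cut the walk into maximal directed segments. Each segment ends at a collider or at $w$, so its end precedes all its other vertices. Applying Lemma 3 to each segment joins $k$ and $w$ in both directions by covered walks in $B$. This proves strong connectivity, and with it the claim for looped members.

If $w\in B$ is unlooped, choose $k\ne w$ with $k\rightsquigarrow w$. The ends of the segments are looped, so $w$ is the start of a segment, and Lemma 3 supplies the cycle. ∎

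For the converse, we move a looped vertex from the end of a critical cycle to its beginning.

**Lemma 5.** Let $C$ be a covered cycle $v\to w_1\to\dots\to w_m\to w_{m+1}=v$ with $v$ looped, and let $1\le\ell\le\gamma_{\max}$. Construct $\mathcal G$ as follows.

- Each SCG edge $w_i\to w_j$ with $i<j\le m+1$ has only a current copy.
- Every other SCG edge has a copy at lag $\ell$.
- Any acyclic set of SCG edges with heads outside $C$ may also be given current copies.

Then every linear Gaussian model $M$ on $\mathcal G$ has the same kernel as a linear Gaussian model $M'$ that respects $\mathcal G^s$, has an order beginning with $v,w_1,\dots,w_m$, and has the same mechanisms outside $C$.

*Proof.* No current edge enters $C$ from outside. Hence $\mathcal G$ is acyclic, and it suffices to refactor the kernel of $C$. As a function of $w_i$,

$$p(w_i\mid v,w_1,\dots,w_{i-1},V^-)\;\propto\;\int\prod_{j=i}^{m+1}p_{w_j}\;dw_{i+1}\cdots dw_m .$$

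The conditioning variables on the right are $v$ and the parents in $\mathcal G$ of $w_i,\dots,w_{m+1}$, apart from the current variables $w_i,\dots,w_m$. We know that $v\in Pa(w_i)$. By (1), a series in $Pa(w_j)\setminus Pa(w_i)$ is one of $w_i,\dots,w_{j-1}$, and its edge to $w_j$ has only a current copy. So the new mechanism of $w_i$ respects $\mathcal G^s$.

For the same reason, every lagged parent of $C$ belongs to a series in $Pa(w_1)\subseteq Pa(v)$. So $p(v\mid V^-)$ respects $\mathcal G^s$ as well. ∎

To compare $M$ and $M'$, take unit noise variances. Put coefficient $1$ on the current edges $w_i\to w_{i+1}$ and $0$ on the other current edges inside $C$. Given the past, and after centering, $w_1,\dots,w_{m+1}$ is a Gaussian random walk. The instantaneous total effects are

$$
\begin{array}{l|cc}
 & M & M'\\ \hline
v\text{ on }w_j\quad(j\le m) & 0 & j/(m+1)\\
w_i\text{ on }w_j\quad(i<j\le m+1) & 1 & (m+1-j)/(m+1-i).
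\end{array}\tag{2}
$$

The difference between an effect in $M$ and in $M'$ is a rational function of the parameters of $M$. If it is nonzero at one point, it is nonzero almost everywhere. It is then nonzero at some stable regular $M$, because the stable parameters form a nonempty open set. One test point therefore suffices in every counterexample below.

**Theorem 1 ($s$-certifiability from the SCG).** Under Assumption 1, for every SCG $\mathcal G^s$ and every series $X$, the following are equivalent.

1. $X$ lies on no critical cycle.
2. The mechanism of $X$, and with it every controlled direct effect on $X_t$, is $s$-certifiable.
3. All total effects of $X_t$, on all series and at all horizons, are $s$-certifiable.

When they fail, they fail for stable linear Gaussian models with one lag.

*Proof.* Assume item 1. By Lemma 4, the block of $X$ is $\{X\}$. A current parent $k>X$ would satisfy $k\rightsquigarrow X$. A descendant preceding $X$ would give a child $b\rightsquigarrow X$, by Lemma 1(2). Thus $pre(X)$ contains all parents of $X$ in $\mathcal G$ and none of its descendants. The Markov property gives $p(X\mid pre(X))=p_X$, which is item 2.

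Item 2 implies item 3, because the intervention replaces the kernel at time $t$ by $p/p_X$ and leaves later kernels unchanged.

If item 1 fails, apply Lemma 5 with $\ell=1$. Whether $X=v$ or $X=w_i$, (2) shows that item 3 fails. ∎

If every series is looped, critical cycles consist of twins. In that case the absence of twins, which was known to guarantee orientation, also rules out every unfaithful competitor with different effects.

Finding a cycle through two prescribed vertices is hard in general directed graphs. Covered edges have enough structure to avoid this difficulty.

**Proposition 1.** Whether $X$ lies on a critical cycle can be decided in time $O(n^3)$.

*Proof.* Compute the covered edges and shortest covered paths between all pairs. If $X$ is looped, check whether its strong component is nontrivial. Otherwise, for each $y\neq X$ and each looped $v$, concatenate shortest covered paths from $X$ to $y$, from $y$ to $v$ and from $v$ to $X$. Accept if some concatenation is a cycle without repeated vertices.

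Only completeness needs proof. Let $C$ be a shortest critical cycle through $X$, and let $v\in C$ be looped. Let $y$ be the first vertex after $X$ on $C$ that belongs to $Pa(X)$. It comes no later than $v$. The corresponding concatenation $W$ therefore has length at most $|C|$.

Call a set *uniform* if its members have the same parents outside it. Intersections of uniform sets are uniform, and the vertex sets of $C$ and $W$ are uniform. Hence both contain the smallest uniform set $N$ containing $X,y,v$.

Let $a,b$ be consecutive members of $N$ along $C$. By (1) and uniformity, $Pa(b)\subseteq Pa(a)\cup\{a\}$. We check that $a\in Pa(b)$.

- Suppose that $a\ne X$. Then $a$ has a child $c\in N\setminus\{a\}$. For $a\in\{y,v\}$, take $c=X$. Any other $a$ without such a child could be removed from $N$. Applying (1) to the arc from $b$ to $c$ gives $a\in Pa(b)$.
- Suppose that $a=X$ and that $b$ is not its successor on $C$. The predecessor of $b$ is then outside $N$, so it belongs to $Pa(X)$ by uniformity. This contradicts the choice of $y$.

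Thus $N$ carries a critical cycle through $X$, and $N=C$ by minimality. So $W$ visits all of $C$ in at most $|C|$ steps and has no repeated vertex. ∎

Critical cycles are rare. In a uniformly random SCG, a given ordered pair is a covered edge with probability $\frac12(3/4)^{n-1}$. All effects are therefore $s$-certifiable except with probability at most $n^2(3/4)^n$.

## 4 Implications on Causal Effects Identification and Inference

A particular effect of $X_t$ can be certifiable even if $X$ lies on a critical cycle, because the ambiguity may not reach the outcome. We keep the notation of Section 3 and let $B$ be the block of $X$.

**Lemma 6.** Suppose that every directed path in the FT-DAG of $M$ that leads from a current variable in $B\setminus\{X\}$ to $Y_{t+\gamma}$ and avoids $X_t$ contains an ancestor of $X_t$ that precedes $X$. Paths of length zero are included. Then $M$ and $M'$ have the same total effect of $X_t$ on $Y_{t+\gamma}$.

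*Proof.* Fix $V^-$ and put $Z=\{a\in V:a<X\}$. Suppose that a vertex other than $X_t$, on a directed path from $X_t$ to $Y_{t+\gamma}$, has a descendant in $Z$. By Lemma 1(2), the second vertex of that path is in $B$. From there on, the path consists of proper descendants of $X_t$, contrary to the hypothesis. So there is no such vertex. In particular, if $Y_{t+\gamma}\in Z$, neither model has an effect.

Otherwise $Z$ is a valid adjustment set in $M'$. For $M$, it remains to exclude a d-connecting path that is not directed from $X_t$ to $Y_{t+\gamma}$. Given such a path, let $s\to\dots\to Y_{t+\gamma}$ be its longest final directed segment, possibly of length zero. The vertices from $X_t$ to $s$ are ancestors of $Z\cup\{X_t\}$, so they are current, and $s\rightsquigarrow X$. The final segment thus starts in $B\setminus\{X\}$ and avoids $Z\cup\{X_t\}$, again contrary to the hypothesis. Both effects are therefore given by the same adjustment formula. ∎

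**Theorem 2 ($s$-certifiability of a total effect).** Under Assumption 1, the following hold for every SCG.

1. The total effect of $X_t$ on $Y_t$ is **not** $s$-certifiable if and only if there are a covered cycle $C$ through $X$ and a vertex $c\in C\setminus\{X\}$ such that
   - the arc of $C$ from $c$ to $X$, ends included, contains a looped series, and
   - some directed SCG path from $c$ to $Y$, possibly of length zero, meets $C$ only in $c$.
2. For $1\le\gamma\le\gamma_{\max}$, the total effect of $X_t$ on $Y_{t+\gamma}$ is **not** $s$-certifiable if and only if $X\in An(Y)$ and $X$ lies on a critical cycle $C$ such that
   - the SCG restricted to $C\setminus\{X\}$ contains a self-loop or a directed cycle, or
   - some vertex of $C\setminus\{X\}$ has a child in $An(Y)\setminus C$.

*Proof.* We first assume that the graphical condition fails and verify the hypothesis of Lemma 6. We may suppose that $B\ne\{X\}$. Lemma 4 has the following consequence.

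> **(R)** For each $c\in B\setminus\{X\}$, some covered cycle through $X$ contains a vertex $b\ne X$ from which $c$ is reachable inside $B\setminus\{X\}$.

Indeed, take a covered path $X\to b\to\dots\to c$, and close its first edge with a covered path from $b$ to $X$.

*Item 1.* Consider a path as in Lemma 6, and let $c$ be its last vertex in $B$. If $X$ is looped, (R) gives a covered cycle from which $Y$ is reachable while avoiding $X$. The last vertex of that route on the cycle satisfies the graphical condition. So no such path exists.

If $X$ is unlooped, let $C\subseteq B$ be the cycle of Lemma 3, and let $v$ be its last looped vertex before $X$. The vertices strictly between $v$ and $X$ are ancestors of $X_t$, and they precede $X$ by Lemma 1(3). We claim that $c$ is one of them. Any other $c\in C$ satisfies the graphical condition. If $c\notin C$, Lemma 2 gives the edge $v\to c$, and $v$ satisfies the condition. This proves the claim, and Lemma 6 applies.

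*Item 2.* If $X\notin An(Y)$, then $B\cap An(Y)=\emptyset$ by strong connectivity, and we are done. Otherwise $B\subseteq An(Y)$. Since the graphical condition fails, $X$ is the only looped vertex of any critical cycle through it. By (R), $X$ is then the only looped vertex of $B$: another one would lie on such a cycle or be reached from it by a route avoiding $X$.

Let $a\in B\setminus\{X\}$. By Lemmas 3 and 4, $X<a$, and $a$ lies on a critical cycle $X\to w_1\to\dots\to w_m\to X$ whose edges after the first are current. All children of $a$ in $An(Y)$ are on this cycle. They come after $a$ in the list $w_1,\dots,w_m,X$, since otherwise some SCG cycle within it would avoid $X$.

Let $b$ be such a child. By Lemma 1(3), the vertices $w_j$ after $a$ in the list also follow $a$ in the order $<$. So the walk $\varepsilon_b\to b\to\dots\to X\leftarrow\dots\leftarrow a$ is open given $pre(a)$, and $b\rightsquigarrow a$. By Lemma 1(1), the edge $a\to b$ has only a current copy. A directed path from $B\setminus\{X\}$ towards $Y_{t+\gamma}$ therefore cannot leave time $t$ before visiting $X_t$, and Lemma 6 applies.

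We now assume that the graphical condition holds and use Lemma 5. We extend the test point of (2) by putting coefficient $1$ on one chosen route and $0$ on all remaining edges.

*Item 1.* Take for $v$ a looped vertex on the arc from $c$ to $X$, and make the path from $c$ to $Y$ current. By (2), the effects on $c$ differ. Hence so do the effects on $Y$.

*Item 2.* Take $\ell=\gamma$. It suffices to find a route to $Y_{t+\gamma}$ with exactly one lagged edge, such that the instantaneous effects of $X_t$ on the tail of that edge differ. Fix an SCG path $P$ from $C$ to $Y$ that meets $C$ only in its first vertex $c_0$. One of four cases applies.

- The set $C\setminus\{X\}$ contains a looped vertex. Take it as $v$, and use the lagged edge $v\to c_0$ followed by current copies of $P$. In the remaining cases, $v=X$.
- The set $C\setminus\{X\}$ contains a directed cycle. Then there is an edge $w_j\to w_i$ with $i<j\le m$, and (1) gives $w_j\in Pa(w_1)$. Use the lagged edge $w_j\to w_1$, then the current path along $C$ to $c_0$, then current copies of $P$.
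- A path of positive length leads from some $w_j\ne X$ to $Y$ and otherwise avoids $C$. Use a lagged copy of its first edge and current copies of the others.
- Otherwise, a path leaves some $w_j\ne X$ and stays outside $C$ until it reaches a parent $z\notin C$ of a vertex of $C$. It shares no vertex outside $C$ with $P$, or the previous case would apply. Make both paths current. Join them by the lagged edge $z\to c_0$, which exists because the vertices of $C$ have the same outside parents.

In each case, (2) gives the required difference. ∎

Propositions 2 and 3 of Loranchet and Assaad guarantee identifiability among regular models if the treatment has no twin (for total effects) or the outcome has no twin (for direct effects). They left open whether these conditions are necessary. For instantaneous total effects the answer is no. If $X$ and $W$ are twins and the only other edge is $X\to Y$, Theorem 2 certifies the effect of $X_t$ on $Y_t$. For lagged effects the answer is yes, unless the SCG makes the effect null.

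**Corollary 1.** Let $1\le\gamma\le\gamma_{\max}$. If $X\in An(Y)$ and $X$ has a twin, then two regular models with the same kernel disagree on the total effect of $X_t$ on $Y_{t+\gamma}$. If $X\in Pa(Y)$ and $Y$ has a twin, the same holds for the controlled direct effect.

*Proof.* Let $v,w$ be twins. Give every SCG edge a copy at lag $\gamma$, and add the current edge $w\to v$. For the total effect, take $w=X$ and also make the path $P$ above current. Apart from the edge between them, $v$ and $w$ have the same parents in the window graph. Reversing that edge gives a Markov equivalent graph (Chickering, 1995) that still realizes $\mathcal G^s$. Both models are thus regular for generic parameters.

The first case in the preceding proof shows that the total effects differ. For the direct effect, take $v=Y$. The reversal changes the coefficient of $X_{t-\gamma}$ in the mechanism of $Y_t$ by the product of the coefficients on $X_{t-\gamma}\to w_t\to Y_t$. This product is generically nonzero. ∎

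We next show that certifiability is the exact condition for informative valid inference. Write a linear Gaussian model as

$$Ay_t=\Gamma x_t+\varepsilon_t,\qquad \varepsilon_t\sim N(0,I),$$

where $x_t$ stacks the lagged variables. Its kernel is described by $\theta=(\Phi,\Sigma)$, with $\Phi=A^{-1}\Gamma$ and $\Sigma=(A^\top A)^{-1}$. We observe one trajectory of length $T$. Stable models are taken in their stationary regime.

**Theorem 3 (Confidence intervals).** Let $\tau$ be a total or controlled direct effect, and let $0<\alpha<1/2$.

1. There is an interval that covers $\tau$ with probability at least $1-\alpha$, for every $T$ and every linear Gaussian model respecting $\mathcal G^s$. If $\tau$ is $s$-certifiable, its length is $O_P(T^{-1/2})$ under every stable regular linear Gaussian model.
2. Suppose that certifiability fails for linear Gaussian models $M,M'$ with $M$ stable, as in the counterexamples of Theorems 1 and 2. Put $g=|\tau(M)-\tau(M')|$. Consider any interval with coverage at least $1-\alpha$ over the stable regular linear Gaussian models. For every $T$, its length under $M$ is at least $g/2$ with probability at least $1-2\alpha$.

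*Proof.* (1) We invert the split likelihood ratio test of Wasserman et al. (2020). Let $\hat\theta$ be the unrestricted maximum likelihood estimate from the first half of the trajectory, or a fixed default if it is undefined. Let $L$ be the conditional log-likelihood of the second half, and put

$$\mathcal R=\{\theta':L(\theta')\ge L(\hat\theta)+\log\alpha\}.$$

Given the first half, $\exp\{L(\hat\theta)-L(\theta)\}$ has mean $1$ at the true $\theta$. By Markov's inequality, $\theta\in\mathcal R$ with probability at least $1-\alpha$.

For each order $\pi$ of $V$, successive regression turns a kernel $\theta'$ into a model whose effect $\tau_\pi(\theta')$ is smooth in $\theta'$. Let $\Theta_\pi$ be the relatively closed set of kernels for which this model respects $\mathcal G^s$. The convex hull of $\bigcup_\pi\tau_\pi(\mathcal R\cap\Theta_\pi)$ has the required coverage.

Now let the true model be stable. The function $L$ is concave in the natural parameter $\vartheta=(\Sigma^{-1},\Sigma^{-1}\Phi)$. The usual expansion for stable autoregressions gives, uniformly for bounded $h$,

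$$L(\vartheta+h/\sqrt T)-L(\vartheta)=h^\top Z_T-\tfrac12h^\top Hh+o_P(1),$$

with $Z_T=O_P(1)$ and $H$ positive definite. Since $\hat\theta$ is $\sqrt T$-consistent, $L(\hat\theta)-L(\theta)=O_P(1)$. By concavity, $\mathcal R$ lies within $O_P(T^{-1/2})$ of $\theta$.

With probability tending to one, $\mathcal R$ therefore misses each of the finitely many sets $\Theta_\pi$ that do not contain $\theta$. For the remaining orders, certifiability at a regular model gives $\tau_\pi(\theta)=\tau(M)$. Smoothness gives the rate.

(2) Add lagged copies of the SCG edges missing from $M'$, and perturb its parameters generically. This gives stable regular models $M_k\to M'$. For fixed $T$, their laws converge in total variation to the common law of $M'$ and $M$, and $\tau(M_k)\to\tau(M')$. Under $M$, the interval therefore comes within $g/2$ of $\tau(M')$ with probability at least $1-\alpha$. It also contains $\tau(M)$ with probability at least $1-\alpha$. ∎

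This construction ranges over all orders. When every series is looped and there are no twins, a local procedure avoids that search, and it is not restricted to Gaussian models. Put $d=\max_w|Pa(w)|$. For sets $U,Z$ of current variables, let $H(w,U,Z)$ be the hypothesis that $p(w\mid U\cup Z,V^-)$ involves only $w$, $U$ and the lagged variables of $Pa(w)$.

Process the series by increasing $|Pa(w)|$. Retain $U\subseteq Pa(w)\setminus\{w\}$ for $w$ if both of the following hold:

- $H(w,U,\emptyset)$ holds;
- for every $k$ with $Pa(k)\subsetneq Pa(w)$, some $U'$ retained for $k$ satisfies

$$\big[w\notin U'\text{ and }H(w,U,U'\cup\{k\})\big]\quad\text{or}\quad\big[k\notin U\text{ and }H(k,U',U\cup\{w\})\big].$$

**Proposition 2.** Suppose that every series is looped and there are no twins. The procedure uses at most $nd4^d$ conditional independence queries. Under any model respecting $\mathcal G^s$, it retains the true set of current parents of each series. Under a regular model, every set retained for $w$ contains all current parents of $w$ and no descendant of $w$, so it gives the true mechanism.

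*Proof.* Each $k$ considered for $w$ lies in $Pa(k)\subseteq Pa(w)$, which gives the count. For the true parent sets, $H(w,U,\emptyset)$ holds. One of $w,k$ is not a descendant of the other, so the Markov property gives one of the two alternatives.

For the last claim, use induction on $|Pa(w)|$, and let $U$ be retained. The hypothesis $H(w,U,\emptyset)$ gives (F) with $U\cup V^-$ in place of $pre(w)$. All series are looped and their parent sets are distinct. The proof of Lemma 1(1) therefore shows that $Pa(k)\subsetneq Pa(w)$ whenever $k\ne w$ and $\varepsilon_k$ is d-connected to $w$ given $U\cup V^-$.

If $U$ omits a current parent $k$, this applies to $k$. Both alternatives then fail, because $k$ and $w$ are adjacent.

If $U$ contains a descendant of $w$, choose a directed path from $w$ to some $k\in U$ whose interior avoids $U$. Again $Pa(k)\subsetneq Pa(w)$, and the second alternative is excluded. By induction, $U'$ contains the predecessor of $k$ on the path. Either $w\in U'$, or the first vertex of $U'$ on the path violates $H(w,U,U'\cup\{k\})$. So the first alternative fails too. ∎

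Retaining the true sets requires only that at most $nd$ true hypotheses be accepted. With tests of level $\alpha/(nd)$, they are all retained with probability at least $1-\alpha$, without faithfulness.

Finally, the constant in Theorem 3 depends on the model. The results of Uhler et al. (2013) suggest that it might deteriorate rapidly on dense graphs. We bound the underlying condition number in the smoothed sense of Spielman and Teng (2004). The instantaneous coefficients remain arbitrary, so they may be weak or may cancel. Put

$$\Delta=\min_{a\ne b}|Pa(a)\,\triangle\,Pa(b)|,\qquad \kappa=\max(1,\Delta/4).$$

**Theorem 4 (Conditioning).** Suppose that $\Delta\ge1$, and start from any linear Gaussian model respecting $\mathcal G^s$. For each SCG edge, choose a positive lag and add an independent $N(0,\rho^2)$ variable to the corresponding entry of $\Gamma$. For $0<\delta<1$, put $\eta=(\delta/(n2^d))^{1/\kappa}$. With probability at least $1-\delta$, the perturbed model $(A,\Gamma)$ has the following property.

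Let $(A',\Gamma')$ be any linear Gaussian model respecting $\mathcal G^s$, and put

$$r_\Sigma=\|A\Sigma'A^\top-I\|_F,\qquad r_\Phi=\|A(\Phi'-\Phi)\|_F .$$

If $r_\Sigma\le1/2$, then for some diagonal matrix $J$ of signs,

$$\|A'A^{-1}-J\|_F\le40\left(\sqrt{d/\Delta}\;r_\Sigma+\frac{\|\Gamma\|_{op}\,r_\Sigma+r_\Phi}{\eta\,\rho\sqrt\Delta}\right).$$

The proof is in the appendix. Row signs do not affect mechanisms, and $\Gamma'=A'\Phi'$. The theorem therefore converts an error bound on the kernel into an error bound on all mechanisms, simultaneously over all competing orders.

For bounded $d$, the factor $1/\eta$ is $O(n/\delta)$. For a uniformly random SCG, Hoeffding's inequality gives $\Delta\ge n/4$ except with probability at most $n^2e^{-n/8}$. Take $\delta=2^{-n}$ and $\rho=\rho_0/\sqrt n$. Then $\eta$ is bounded below by an absolute constant, which we have not optimized. The bound becomes $O\big(r_\Sigma+(\|\Gamma\|_{op}r_\Sigma+r_\Phi)/\rho_0\big)$, with no dependence on $n$.

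## 5 Discussion

An SCG makes two kinds of statements: some influences are absent, and others are present. Our results separate their roles. The absences suffice for valid inference. The presences, together with faithfulness, make that inference informative, and critical cycles describe exactly when they can fail to do so. An expert who is unsure about an edge can therefore include it without endangering coverage. Conversely, an edge can be guaranteed to be oriented in the population while no sample size yields a short valid interval for its effect.

Several limitations remain. We keep causal sufficiency, stationarity and acyclicity within a time step, and we offer no protection against a true edge omitted from the SCG. Theorems 3 and 4 concern linear Gaussian models. In Theorem 3, coverage is uniform but the rate is pointwise, because the edges that distinguish two series may be arbitrarily weak. For $\gamma>\gamma_{\max}$, the proof of Theorem 2 still gives certifiability when the condition in item 2 fails, but we do not claim the converse.

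Two extensions seem worthwhile. One is to allow hidden confounding in the competing models. The other is to compute the intervals of Theorem 3 in polynomial time on dense SCGs, where Theorem 4 shows that the problem is typically well conditioned.

## Appendix: Proof of Theorem 4

Gaussian structural forms with the same kernel differ by an orthogonal matrix (see Rubio-Ramírez et al., 2010). We show that mixing equations with different parent sets creates forbidden coefficients in proportion to the amount of mixing.

For a row vector $q$ and a series $v$, define

$$o_v(q)=\sum_{j\ne v}q_j^2,\qquad m_v(q)=\sum_jq_j^2\,|Pa(j)\setminus Pa(v)|.$$

Let $F_v(q)$ be the squared norm of $q\Gamma$ restricted to the columns of series outside $Pa(v)$. For a matrix, let $o$, $m$ and $F$ be the sums over $v$ of these quantities, evaluated at row $v$. The functions $\sqrt o$ and $\sqrt m$ are seminorms, bounded by $\|\cdot\|_F$ and $\sqrt d\,\|\cdot\|_F$ respectively.

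**Step 1: a balance identity.** We have

$$2|Pa(j)\setminus Pa(v)|=|Pa(j)\triangle Pa(v)|+|Pa(j)|-|Pa(v)|.$$

If $Q$ is orthogonal, the matrix $(Q_{vj}^2)$ is doubly stochastic, so the last two terms cancel on summation. Hence

$$m(Q)=\frac12\sum_{v,j}Q_{vj}^2\,|Pa(j)\triangle Pa(v)|\ge\frac\Delta2\,o(Q).\tag{3}$$

**Step 2: anti-concentration.** Fix $q$ with $m_v(q)\ge\frac\Delta4o_v(q)$ and $m_v(q)>0$. The entries $Z_i$ that make up $F_v(q)$ are independent Gaussians. Their variances $\sigma_i^2$ sum to $s=\rho^2m_v(q)$, and each is at most $\min(s,\rho^2o_v(q))\le s/\kappa$. Whatever their means, concavity of the logarithm gives, for $\lambda>0$,

$$\mathbb E\,e^{-\lambda F_v(q)}\le\prod_i(1+2\lambda\sigma_i^2)^{-1/2}\le(1+2\lambda s/\kappa)^{-\kappa/2}.$$

Markov's inequality with $\lambda=e\kappa/(2\eta^2s)$ yields $\Pr\{F_v(q)\le\eta^2s/e\}\le\eta^\kappa$.

Let $a_j$ be row $j$ of $A^{-1}$. For $U\subseteq Pa(v)\setminus\{v\}$, let $q^{v,U}$ be the component of $a_v$ orthogonal to the span of $\{a_j:j\in U\}$. There are at most $n2^d$ such vectors, and they do not depend on the perturbation. By a union bound, with probability at least $1-\delta$, every multiple $q$ of every $q^{v,U}$ satisfies

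$$m_v(q)\le\frac\Delta4\,o_v(q)+\frac{e}{\eta^2\rho^2}\,F_v(q).\tag{4}$$

For the vectors excluded at the start of this step, (4) holds trivially. We work on this event from now on.

**Step 3: comparison with a competitor.** Put $R=A'A^{-1}$ and $E=A\Sigma'A^\top$. Then $RER^\top=I$, so $Q=RE^{1/2}$ is orthogonal. The eigenvalues of $E$ lie in $[1/2,3/2]$, which gives

$$\|R\|_{op}\le\sqrt2,\qquad\|Q-R\|_F=\|I-E^{-1/2}\|_F\le r_\Sigma .$$

Let $U$ be the set of current parents of $v$ in the competitor. Then $R_v=\sum_{j\in U\cup\{v\}}A'_{vj}a_j$. For $j\in U$, we have $R_vEa_j^\top=(A'\Sigma')_{vj}=0$, because the competitor's noise for $v$ is uncorrelated with its parents. The projection of $R_v$ on the span of these $a_j$ therefore equals the projection of $R_v(I-E)$.

Subtract this projection from each row of $R$, and call the result $\tilde Q$. Row $v$ of $\tilde Q$ is a multiple of $q^{v,U}$, and

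$$\|\tilde Q-R\|_F\le\sqrt2\,r_\Sigma,\qquad\|\tilde Q-Q\|_F\le3r_\Sigma .$$

Moreover,

$$\tilde Q\Gamma=\Gamma'-RA(\Phi'-\Phi)+(\tilde Q-R)\Gamma .$$

The forbidden entries of $\Gamma'$ vanish. Writing $r=\|\Gamma\|_{op}r_\Sigma+r_\Phi$, we obtain $\sqrt{F(\tilde Q)}\le\sqrt2\,r$.

**Step 4: conclusion.** Combining (3), the seminorm bounds and the sum of (4) over the rows of $\tilde Q$ gives

$$\sqrt{\frac\Delta2}\sqrt{o(Q)}\le\sqrt{m(\tilde Q)}+3\sqrt d\,r_\Sigma\le\frac{\sqrt\Delta}2\Big(\sqrt{o(Q)}+3r_\Sigma\Big)+\frac{\sqrt{2e}\,r}{\eta\rho}+3\sqrt d\,r_\Sigma .$$

Since $1/\sqrt2-1/2>1/5$,

$$\sqrt{o(Q)}\le5\left(\frac32r_\Sigma+3\sqrt{d/\Delta}\;r_\Sigma+\frac{\sqrt{2e}\,r}{\eta\rho\sqrt\Delta}\right).$$

Let $J_{vv}$ be the sign of $Q_{vv}$, with either sign if $Q_{vv}=0$. Then

$$\|Q-J\|_F^2=2\sum_v(1-|Q_{vv}|)\le2\,o(Q).$$

Hence $\|R-J\|_F\le r_\Sigma+\sqrt{2\,o(Q)}$. Using $\Delta\le2d$ gives the stated bound. ∎
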